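# The price of an unknown source distribution in Hölder regression under covariate shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under covariate shift, the best possible regression error depends on the source distribution, which the learner does not know. Estimators that adapt to it are available for low smoothness or for regular designs. We ask whether one estimator can match, for *every* source–target pair, the minimax risk of an oracle that knows the pair. Consider $n$ labels and Hölder smoothness $s$ in dimension $d$. If $s\le 1$ or $s>(d-1)/2$, the oracle can be matched up to a constant without unlabeled data. If $1<s<(d-1)/2$, it can be matched if and only if the learner sees at least of order $n^{(d-1)/(2s)}$ source covariates. Below this threshold, every estimator loses a power of the shortfall. At the critical smoothness, $n\ln n$ covariates suffice. Our estimator uses no information about the target, while the lower bound holds for a known target. Thus unlabeled source data can save a polynomial factor in labels, although the function class is unrelated to the covariate distribution.

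## 1. Introduction

A predictor is often trained on covariates from a source distribution $P$ and then used on a target distribution $Q$. Its error has two causes. Labels collected under $P$ carry limited information about the places that matter to $Q$, and this limits even an oracle that knows both distributions. In addition, the learner has to infer the geometry of $P$ from a sample. This study concerns the second cause, the only one that unlabeled source data can remove.

Earlier work follows three approaches. The first finds minimax rates over families of pairs, defined by a transfer exponent (Kpotufe and Martinet, 2021), by ball masses (Pathak et al., 2022), or by density ratios (Ma et al., 2023). In the setting of Kpotufe and Martinet, where the smoothness is at most one, unlabeled data do not improve the rate. The second approach builds estimators that adapt to the individual design. Schmidt-Hieber and Zamolodtchikov (2024) treat Lipschitz functions of one variable under a doubling condition. Zamolodtchikov (2026) treats $s\le1$ under a local mass condition, up to logarithms. Higher smoothness has been handled for particular geometries (Wang et al., 2025; Zhou and Yang, 2025). The third approach asks directly whether knowing the covariate distribution saves labels. Ben-David et al. (2008) conjectured, for classification, that it saves at most a constant factor. Separations exist for specially chosen concept classes (Darnstädt et al., 2013; Golovnev et al., 2019). For smooth regression on a regular manifold, knowing the manifold does not change the rate (Bickel and Li, 2007; Lafferty and Wasserman, 2007).

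These results leave open whether adaptation to an *arbitrary* source is possible, and how much unlabeled data it takes. We measure the cost by the *price of an unknown source*, the best uniform ratio between the risk of a learner and that of the oracle. The main step compares the population norm of a smooth function with its empirical norm. Where such a function is not flat, its near-zeros can be covered like a hypersurface, so the relevant dimension is $d-1$. Our findings are as follows.

- The price is bounded without unlabeled data if $s\le1$ or $s>(d-1)/2$. This includes every $s$ when $d\le3$.
- If $1<s<(d-1)/2$, the price is bounded exactly when the number of source covariates is at least of order $n^{(d-1)/(2s)}$.
- In that range, a learner without unlabeled data needs at least of order $n^{1/2+(d-1)/(4s)}$ labels to match an oracle with $n$ labels.

Section 2 introduces the model and the tools. Section 3 states the bounds, and Section 4 evaluates them in an example. Sections 5 and 6 contain a discussion and a summary. The proofs are in the appendices.

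## 2. Preliminaries

Fix $d\ge1$ and $s>0$, and put $m=\lceil s\rceil-1$ and $\alpha=s-m\in(0,1]$. The constants $c,C>0$ depend only on $s$ and $d$ and may change between occurrences. We write $A\asymp B$ if $cB\le A\le CB$. A *dyadic* number is one of $1,\frac12,\frac14,\dots$

### 2.1. Oracle risk and price

For $f:\mathbb R^d\to\mathbb R$, let
$$\|f\|=\max\Big\{\max_{|\beta|\le m}\|\partial^\beta f\|_\infty,\ \max_{|\beta|=m}\sup_{x\ne y}\frac{|\partial^\beta f(x)-\partial^\beta f(y)|}{|x-y|^\alpha}\Big\},\qquad \mathcal F=\{f:\|f\|\le1\}.$$
Let $P$ and $Q$ be arbitrary Borel probability measures on $\mathbb R^d$, and let $1\le n\le N$. The learner sees independent covariates $X_1,\dots,X_N\sim P$, whose empirical measure is $P_N$. It also sees the labels
$$Y_i=f(X_i)+\xi_i,\qquad i\le n,$$
where $f\in\mathcal F$ and the $\xi_i$ are independent standard Gaussians, independent of the covariates. Thus $N=n$ means that there are no unlabeled data. Estimators may be randomized.

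**Definition 2.1 (Oracle risk).** The risk of an estimator and the oracle risk are
$$\mathcal E(\hat f;P,Q)=\sup_{f\in\mathcal F}\mathbb E\int(\hat f-f)^2\,dQ,\qquad R_n(P,Q)=\inf_{\hat f}\mathcal E(\hat f;P,Q).$$

The estimator in the infimum may depend on $P$ and $Q$. It can simulate unlabeled data, so $R_n$ does not depend on $N$.

**Definition 2.2 (Price of an unknown source).**
$$\Pi(n,N)=\inf_{\hat f}\ \sup_{P,Q}\ \frac{\mathcal E(\hat f;P,Q)}{R_n(P,Q)}.$$

Clearly $\Pi\ge1$. All our bounds remain true if the estimator in this definition is told $Q$.

### 2.2. Modulus of a design

**Definition 2.3 (Modulus).** For a finite measure $\nu$, let $\|f\|_\nu=\max\{\|f\|,\|f\|_{L^2(\nu)}\}$ and
$$\omega_\nu(x)=\sup\{f(x):\|f\|_\nu\le1\}.$$

Our estimator computes weights from all $N$ covariates and applies them to the labeled ones. For each $x$, let $w(x)\in\mathbb R^N$ minimize
$$\Phi(w)=\sup_{f\in\mathcal F}\Big(f(x)-\frac nN\sum_{i\le N}w_if(X_i)\Big)^2+\frac nN\sum_{i\le N}w_i^2,$$
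and set
$$\hat f_{n,N}(x)=\sum_{i\le n}w_i(x)Y_i.\tag{1}$$

The next proposition is an instance of the duality between moduli and linear estimators (Donoho, 1994).

**Proposition 2.4 (Linear estimators).** For all $P$, $x$ and $f\in\mathcal F$,
$$\mathbb E\big(\hat f_{n,N}(x)-f(x)\big)^2\le2\,\mathbb E\,\omega_{nP_N}(x)^2,\qquad R_n(P,\delta_x)\le2\,\omega_{nP}(x)^2 .$$

*Proof.* See Appendix B.

The following auxiliary bound serves to pass from point targets to general ones. For $Q=\delta_x$ it is the classical two-point bound.

**Proposition 2.5 (Oracle lower bound).** For all $P$ and $Q$, we have $R_n(P,Q)\ge c\int\omega_{nP}^2\,dQ$.

*Proof.* See Appendix C.

The upper bound therefore reduces to comparing $\omega_{nP_N}$ with $\omega_{nP}$. The difficulty is that a function can bend its zero set through the sample and still be large on the population.

### 2.3. Covers of near-zero sets

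Let $D$ be the number of multi-indices with $|\beta|\le m$. The jet of $f$ at $x$ is $J_xf=(\partial^\beta f(x))_{|\beta|\le m}\in\mathbb R^D$. The size of a jet at scale $r>0$ is
$$|J|_r=\max_{|\beta|\le m}r^{|\beta|-s}|J_\beta|.$$
Write $B_r=[-r,r)^d$. A dyadic cube of side $h$ is a set $h(z+[0,1)^d)$ with $z\in\mathbb Z^d$ and $h$ dyadic. For dyadic $h\le r$, let $\mathcal N(f,r,h)$ be the number of dyadic cubes of side $h$ in $B_r$ that contain a point where $|f|\le h^s$.

**Proposition 2.6 (Cover of the near-zeros).** There are constants $L,C_0\ge1$ with the following property. If $f\in\mathcal F$, $r$ is dyadic and $|J_0f|_{Lr}\ge1$, then
$$\mathcal N(f,r,h)\le C_0(r/h)^{d-1}\quad\text{for all dyadic }h\le r.$$

*Proof.* See Appendix D.

**Definition 2.7 (Thin pair).** Let $f\in\mathcal F$, and let $r$ and $v$ be dyadic. The pair $(f,r)$ is *$v$-thin* if $\mathcal N(f,r,h)\le C_0(v/h)^{d-1}$ for all dyadic $h\le r$.

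## 3. Bounds for the price of an unknown source

Put
$$b=\frac{2s}{d-1},\qquad a=\frac{2s-1}{s-1}\quad(s>1),\qquad \psi(N)=\begin{cases}N^{-b},&b<1,\\ N^{-1}\ln(2N),&b=1,\\ N^{-1},&b>1,\end{cases}$$
with $b=\infty$ when $d=1$. The shortfall of covariates is
$$\Lambda=\max\{1,\ n\psi(N)\}.$$
We first compare population and empirical norms, simultaneously for all thin pairs.

**Proposition 3.1 (Sampling inequality).** For every $P$ and every dyadic $v$, there is a random variable $W\ge0$ with $\mathbb EW\le C(N^{-1}+v^{2s}\psi(N))$ such that every $v$-thin pair $(f,r)$ satisfies
$$\int_{B_r}f^2\,dP\le C\int f^2\,dP_N+W.$$

*Proof.* See Appendix E.

Every function competing in $\omega_{nP_N}(x)$ can be cut off at a radius where it is thin. Balancing the cost of the cutoff against $W$ gives the upper bound.

**Theorem 3.2 (Upper bound).** For all $P$ and $Q$, the estimator (1) satisfies
$$\mathcal E(\hat f_{n,N};P,Q)\le C\,R_n(P,Q)\cdot\begin{cases}1,&s\le1,\\ \Lambda^{1/a},&s>1.\end{cases}$$

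*Proof.* See Appendix F.

In the lower bound, the learner may have more labels than the oracle.

**Theorem 3.3 (Lower bound).** Let $1<s<(d-1)/2$ and $n\le\ell\le N$, and put $\Lambda'=n^{1+b}(\ell N)^{-b}$. If $\Lambda'$ exceeds a sufficiently large constant, there is a point $x$ with the following property. For every estimator $\hat f$ that uses $N$ covariates and the labels of the first $\ell$, some source $P$ on $[-1,1]^d$ satisfies
$$R_n(P,\delta_x)\le\frac Cn,\qquad \mathcal E(\hat f;P,\delta_x)\ge\frac cn\,(\Lambda')^{1/(a+b)}.$$

*Proof.* See Appendix G.

Together, the two theorems give the main result.

**Theorem 3.4 (Critical number of covariates).** Let $1\le n\le N$.

1. If $s\le1$ or $s>(d-1)/2$, then $\Pi(n,N)\le C$.
2. If $1<s<(d-1)/2$, then
$$c\,\Lambda^{1/(a+b)}\le\Pi(n,N)\le C\,\Lambda^{1/a},\qquad\Lambda=\max\{1,\ nN^{-2s/(d-1)}\}.$$
Hence, for a sequence $N_n\ge n$,
$$\sup_n\Pi(n,N_n)<\infty\quad\Longleftrightarrow\quad\inf_n\frac{N_n}{n^{(d-1)/(2s)}}>0.$$
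3. If $1<s=(d-1)/2$, then $\Pi(n,n)\le C(\ln 2n)^{1/a}$, and $\Pi(n,N)\le C$ whenever $N\ge n\ln(2n)$.
4. Let $1<s<(d-1)/2$. Suppose that an estimator using only $\ell\ge n$ labeled pairs has risk at most $A\,R_n(P,Q)$ for all $P$ and $Q$. Then $\ell\ge c_A\,n^{1/2+(d-1)/(4s)}$, where $c_A>0$ depends only on $A$, $s$ and $d$.

*Proof.* The upper bounds follow from Theorem 3.2, since $\Lambda=1$ when $b>1$. For the lower bound in part 2, take $\ell=n$ in Theorem 3.3, so that $\Lambda'=nN^{-b}$. If $\Lambda'$ is below the constant required there, use $\Pi\ge1$. For part 4, take $N=\ell$. Theorem 3.3 then bounds $n^{1+b}\ell^{-2b}$ in terms of $A$, $s$ and $d$. ∎

**Remark 3.5.**

- No density, doubling or support condition is imposed on $P$ or $Q$, and the constants do not depend on them.
- Unlabeled target data cannot replace unlabeled source data, because the target in Theorem 3.3 is known exactly.

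## 4. An example: smoothness two

For functions with Lipschitz gradient we have $s=2$, $a=3$ and $b=4/(d-1)$. Table 1 evaluates Theorem 3.4 in this case.

| $d$ | Covariates for a bounded price | Price without unlabeled data | Lower bound on labels without unlabeled data |
|---|---|---|---|
| $\le4$ | $n$ | $1$ | – |
| $5$ | at most $n\ln n$ | at most $(\ln n)^{1/3}$ | – |
| $6$ | $n^{5/4}$ | between $n^{1/19}$ and $n^{1/15}$ | $n^{9/8}$ |
| $9$ | $n^{2}$ | between $n^{1/7}$ and $n^{1/6}$ | $n^{3/2}$ |
| $21$ | $n^{5}$ | between $n^{1/4}$ and $n^{4/15}$ | $n^{3}$ |

*Table 1. Orders of magnitude for competing with an oracle that has $n$ labels.*

In dimension 21, for instance, $n$ labels and $n^5$ covariates give a guarantee that no purely supervised learner obtains from $o(n^3)$ labels.

## 5. Discussion

The two ends of the interval $1<s<(d-1)/2$ have different origins. For $s\le1$, local averaging is enough, and the learner need not estimate any slope. For $s>1$, the oracle can extrapolate using a slope measured across a very thin layer of the source. The learner must first distinguish a layer with real thickness from a rough surface with none. When $s>(d-1)/2$, surfaces of smoothness $s$ are too rigid to cause this confusion above the noise level.

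Some questions remain. We do not know whether the logarithm at $s=(d-1)/2$ is necessary. Below the threshold, the exponents $1/(a+b)$ and $1/a$ do not coincide. Their ratio lies between $2/3$ and $1$, and it tends to $1$ as $d\to\infty$. The hard sources are discrete and depend on the sample sizes. Finally, the estimator uses the value of $s$, and we make no claim about its running time.

## 6. Conclusion

We have determined how many source covariates a learner needs to match the oracle on every source–target pair in Hölder regression. The number is of order $n$ for $s\le1$ and of order $n^{\max\{1,(d-1)/(2s)\}}$ for $s>1$. This is sharp up to constants, apart from a possible logarithm at the critical smoothness. A single linear estimator attains the bound for all targets.

## Appendix A. Auxiliary estimates

Let $0<\lambda\le1$. Since $\alpha\le s-|\beta|\le s$,
$$\lambda^{-\alpha}|J|_r\le|J|_{\lambda r}\le\lambda^{-s}|J|_r.\tag{2}$$
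Taylor's theorem, applied to each $\partial^\beta f$, gives
$$|J_yf-J_xf|_r\le C\lambda^\alpha\big(|J_xf|_r+\|f\|\big)\quad\text{if }|y-x|\le\lambda r.\tag{3}$$

Fix a smooth $\theta$ with $0\le\theta\le1$ that equals $1$ on the ball $B(0,\frac12)$ and is supported in the open unit ball. Put $\theta_{x,r}=\theta((\cdot-x)/r)$ and $A=|J_xf|_r+\|f\|$. By (3), on $B(x,r)$ the derivative $\partial^\beta f$ is bounded by $CAr^{s-|\beta|}$ and has $\alpha$-Hölder constant at most $CAr^{s-|\beta|-\alpha}$. The Leibniz rule yields
$$\|f\theta_{x,r}\|\le C\big(|J_xf|_r+\|f\|\big)\quad\text{for }r\le1.\tag{4}$$

For a polynomial $p$ of degree at most $m$, let $\|p\|_*=\max_\beta|\partial^\beta p(0)|$. There is a constant $\tau>0$ such that every nonzero $p$ satisfies
$$\Pr\big(|p(e)|\le\tau\|p\|_*\big)\le1/8.\tag{5}$$
Here $e$ is uniform on the unit ball of $\mathbb R^d$, or on $[0,1]^{d-1}$ for polynomials in $d-1$ variables. Indeed, if (5) failed for every $\tau$, compactness of $\{\|p\|_*=1\}$ would give a nonzero polynomial whose zero set has positive measure.

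We also use Auerbach's lemma: every finite-dimensional normed space has a basis of unit vectors $e_l$ such that $\sum t_le_l$ has norm at least $\max_l|t_l|$.

## Appendix B. Proof of Proposition 2.4

Give the product of the Hölder space and $L^2(\nu)$ the maximum norm. On the subspace of pairs $(g,g)$, the functional $g(x)$ has norm $\omega_\nu(x)$. By the Hahn–Banach theorem, there are a functional $T$ and a function $w\in L^2(\nu)$ with
$$g(x)=T(g)+\int wg\,d\nu\ \text{ for all }g,\qquad \sup_{g\in\mathcal F}|T(g)|+\|w\|_{L^2(\nu)}\le\omega_\nu(x).\tag{6}$$

Take $\nu=nP$. The estimator $\sum_{i\le n}w(X_i)Y_i$ has bias $-T(f)$. Since $|f|\le1$, its variance is at most $2\|w\|_{L^2(\nu)}^2$. This proves the second claim.

Taking $\nu=nP_N$ in (6) gives $\min\Phi\le\omega_{nP_N}(x)^2$. The function $\Phi$ is strongly convex in $w$ and jointly continuous in $w$, $x$ and the covariates. Its minimizer is therefore unique, continuous, and equivariant under permutations of the covariates.

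By exchangeability, we may condition on the covariates and regard the labeled indices as a uniformly random subset of size $n$. The mean of (1) is then $\frac nN\sum_iw_if(X_i)$. Sampling without replacement and the label noise each contribute at most $\frac nN\sum_iw_i^2$ to the variance. So the conditional mean squared error is at most $2\min\Phi$. ∎

## Appendix C. Proof of Proposition 2.5

Let $\nu=nP$. We construct countably many functions $g_\iota$ such that $\|g_\iota\|_\nu\le C$, every point lies in at most $C$ of their supports, and
$$\sum_\iota g_\iota(x)^2\ge c\,\omega_\nu(x)^2\quad\text{for all }x.\tag{7}$$
The use of convex sets of jets, and of their boundedly many critical scales, comes from Whitney extension theory (Fefferman, 2005; Carruth et al., 2020).

**Step 1: critical radii.** For $1\le k\le D$, let $r_k(x)$ be the supremum of those $r\le1$ for which some $k$-dimensional space $V$ of functions satisfies
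$$\|f\|_\nu\le|J_xf|_r\quad\text{for all }f\in V.$$
By (2), these $r$ form an interval containing all sufficiently small positive numbers. Fix such a space $V_{k,x}$ for $r=r_k(x)/2$. By (3), there is a constant $\lambda\in(0,\frac12)$ such that
$$|J_yf|_r\ge\tfrac12|J_xf|_r\quad\text{for }f\in V_{k,x}\text{ and }|y-x|\le\lambda r_k(x).\tag{8}$$
With (2), this gives $r_k(y)\ge c_1r_k(x)$, where $c_1=2^{-1-1/\alpha}$. Hence $r_k(x)$ and $r_k(y)$ are within a factor $1/c_1$ whenever $|x-y|\le\lambda\max\{r_k(x),r_k(y)\}$.

**Step 2: the functions.** For each $k$, choose a maximal disjoint family of balls $B(z,c_1\lambda r_k(z)/10)$. By maximality and Step 1, every $x$ has a center $z$ with
$$|x-z|\le\lambda r_k(z)/5,\qquad r_k(z)\asymp r_k(x).\tag{9}$$
If $x\in B(z,\lambda r_k(z)/2)$, then $r_k(z)\asymp r_k(x)$. Comparing volumes shows that these larger balls have bounded overlap.

For each center $z$, take an Auerbach basis $e_1,\dots,e_k$ of $V_{k,z}$ for the norm $|J_z\cdot|_{r_k(z)/2}$. The $g_\iota$ are all the functions $e_l\,\theta_{z,\lambda r_k(z)/2}$. We have $\|e_l\|_\nu\le1$, so (2) and (4) give $\|g_\iota\|_\nu\le C$.

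**Step 3: proof of (7).** Fix $x$, and write $r_k=r_k(x)$ and $r_0=1$. For $J\in\mathbb R^D$, define
$$\langle J\rangle=\inf\{\|f\|_\nu:J_xf=J\},\qquad[J]=\inf\Big\{\max_\iota|t_\iota|:J=\sum_\iota t_\iota J_xg_\iota\Big\},$$
where the sum runs over the supports containing $x$. Then $|J|_1\le\langle J\rangle\le C[J]$.

Let $U_0=\{0\}$, and let $U_k=J_xV_{k,z}$ with $z$ as in (9). The cutoff at $z$ equals $1$ near $x$. By (8) and the choice of basis, $\dim U_k=k$ and
$$[J]\le C|J|_{r_k}\quad\text{for }J\in U_k.\tag{10}$$
We prove by downward induction on $k$ that
$$[J]\le C\max\{\langle J\rangle,|J|_{r_k}\}\quad\text{for all }J\in\mathbb R^D.\tag{11}$$

For $k=D$ this is (10). Assume it for $k+1$, and let $\eta\le\frac12$ be a small constant. If $r_{k+1}\ge\eta r_k$, then (11) follows from (2). Otherwise, normalize $\max\{\langle J\rangle,|J|_{r_k}\}=1$. By (10), we may assume $J\notin U_k$.

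Lift an Auerbach basis of $(U_k+\mathbb RJ,\langle\cdot\rangle)$ to functions of $\|\cdot\|_\nu$-norm at most $2$. Their span has dimension $k+1$, and $\|f\|_\nu\le2D\langle J_xf\rangle$ on it. Since $r_{k+1}<2r_{k+1}\le1$, this span fails the condition of Step 1 at radius $2r_{k+1}$. So there is $J'=tJ+J''$ with $J''\in U_k$ such that
$$\langle J'\rangle=1,\qquad|J'|_{2r_{k+1}}\le2D.$$
By (2), $|J'|_{r_k}\le C\eta^\alpha$, and hence $|J''|_{r_k}\le|t|+C\eta^\alpha$. Using (10),
$$1\le|t|+\langle J''\rangle\le C(|t|+\eta^\alpha),$$
with $C$ independent of $\eta$. For small $\eta$ we obtain $|t|\ge c$. Now $[J'/t]\le C$ by the induction hypothesis, and $[J''/t]\le C$ by (10). Thus $[J]\le C$, which proves (11).

For $k=0$, (11) reads $[J]\le C\langle J\rangle$. Its coordinate $\beta=0$ gives $\omega_\nu(x)\le C\sum_\iota|g_\iota(x)|$, and bounded overlap gives (7).

**Step 4: the risk.** We use the van Trees argument (Gill and Levit, 1995). Fix finitely many indices and put $f_t=\sum t_\iota g_\iota$. Bounded overlap gives
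$$\|f_t\|\le C\max_\iota|t_\iota|,\qquad n\int f_t^2\,dP\le C|t|^2.$$
Draw the $t_\iota$ independently with density $c_2^{-1}\cos^2(\pi t/2c_2)$ on $[-c_2,c_2]$, where $c_2$ is so small that $f_t\in\mathcal F$.

Let $\gamma=(g_\iota(x))_\iota$. Let $S$ be the derivative in $t$, in direction $\gamma$, of the joint log-density of $t$ and the data. Then
$$\mathbb ES^2=\pi^2c_2^{-2}|\gamma|^2+n\int f_\gamma^2\,dP\le C|\gamma|^2.$$
We may assume $|\hat f|\le1$. Integration by parts gives $\mathbb E[(\hat f(x)-f_t(x))S]=|\gamma|^2$, so Cauchy–Schwarz gives $\mathbb E(\hat f(x)-f_t(x))^2\ge c|\gamma|^2$. Integrate against $Q$, let the index set increase to the whole family, and apply (7). ∎

## Appendix D. Proof of Proposition 2.6

We count zeros along lines, an idea used by Yomdin (1984) for zero sets of nearly polynomial functions. The constant $L$ is chosen last, and the other constants do not depend on it.

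Let $k$ be an order at which the maximum in $|J_0f|_{Lr}$ is attained. Put $\mu=\max_{|\beta|=k}|\partial^\beta f(0)|$, so that $\mu\ge(Lr)^{s-k}$. Let $U$ be the closed ball of radius $(\sqrt d+2)r$ about $0$. By (3) at scale $Lr$,
$$|\partial^\beta f(y)-\partial^\beta f(0)|\le CL^{-\alpha}\mu\quad\text{for }y\in U,\ |\beta|=k.\tag{12}$$
If $k=0$ and $L$ is large, then $|f|\ge(Lr)^s/2>h^s$ on $U$, and there is nothing to count. Assume $k\ge1$.

**Few dips on a line.** Let $e$ be uniform on the unit ball. Call $e$ *good* if the directional derivative satisfies $|\partial_e^kf(0)|>\tau\mu$. The polynomial $e\mapsto\partial_e^kf(0)$ has $\|\cdot\|_*$-norm $k!\,\mu$, so by (5) this has probability at least $7/8$. For good $e$ and large $L$, (12) shows that $\partial_e^kf$ has no zero in $U$. By Rolle's theorem, $f\,\partial_ef$ then has at most $2k$ zeros on each chord of $U$ parallel to $e$.

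Call $u$ an *$e$-dip* if $u\pm he\in U$ and
$$|f(u)|<\min\{|f(u-he)|,\ |f(u+he)|\}.$$
Then $f^2$ has an interior minimum between $u-he$ and $u+he$. So $u$ lies within distance $h$ of a zero of $f\,\partial_ef$ on the same chord. By Fubini's theorem, for good $e$ the $e$-dips have volume at most $Chr^{d-1}$.

**Many dips near a near-zero.** Let $y\in B_r$ satisfy $|f(y)|\le h^s$. Let $p$ be the Taylor polynomial of degree $m$ of $z\mapsto f(y+hz)$ at $0$. By (12),
$$\|p\|_*\ge\mu h^k/2\ge L^\alpha h^s/2.$$
On $\{|z|\le2\}$ we have $|f(y+hz)-p(z)|\le Ch^s$, and $p$ is $C\|p\|_*$-Lipschitz. By (5), with probability at least $5/8$, the vector $e$ is good and both $|p(\pm e)|$ exceed $\tau\|p\|_*$. In that event, for $|z|\le c_3\le1$,
$$|f(y+hz)|\le C(c_3+L^{-\alpha})\|p\|_*,\qquad|f(y+hz\pm he)|\ge\big(\tau-C(c_3+L^{-\alpha})\big)\|p\|_*.$$
For small $c_3$ and large $L$, every point of $B(y,c_3h)$ is thus an $e$-dip.

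Let $V$ be the union of these balls over all such $y$. Averaging over $e$ gives $\frac58\operatorname{vol}(V)\le Chr^{d-1}$. Each cube counted by $\mathcal N(f,r,h)$ contains a part of $V$ of volume at least $ch^d$. The claim follows. ∎

## Appendix E. Proof of Proposition 3.1

We use the coding of Kolmogorov and Tikhomirov (1959), restricted to the near-zero set.

**Codes.** Let $(f,r)$ be $v$-thin. Call a dyadic cube of side $h\le1$ *active* if it meets $B_r$ and contains a point where $|f|\le h^s$. The parent of an active cube of side less than $1$ is active. At most $2^d$ cubes of a given side $h>r$ meet $B_r$. By thinness, the number of active cubes of side at least $2^{-j}$ is therefore at most
$$H_j=C\big(j+1+(v2^j)^{d-1}\big).$$

The *code of depth $j$* of $(f,r)$ consists of:

- the number $\rho=\max\{r,2^{-j}\}$;
- the active cubes of side at least $2^{-j}$;
- for each such cube, with side $h$ and center $z$, the integers $\lfloor h^{|\beta|-s}\partial^\beta f(z)\rfloor$, $|\beta|\le m$.

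There are $j+1$ choices for $\rho$, and boundedly many choices for the cubes of side $1$ and their integers. Given the integers of a cube, Taylor's theorem leaves boundedly many choices for its active children and their integers. So the $v$-thin pairs have at most $e^{CH_j}$ codes of depth $j$.

**Sets attached to codes.** Put $h=2^{-j}$. Two functions with the same code differ by at most $C_1h^s$ on each active cube of side $h$. To a code, attach the set $E$ of those $y\in B_\rho$ for which $|g(y)|>(C_1+1)h^s$ for some $v$-thin pair $(g,r')$ with that code. This set is relatively open in $B_\rho$. Every $v$-thin pair $(f,r)$ with that code satisfies
$$B_r\cap\{|f|>(C_1+1)2^{-js}\}\subseteq E\subseteq\{|f|>2^{-js}\}.\tag{13}$$
The first inclusion holds by definition. For the second, the cube of side $h$ containing $y\in E$ meets $B_r$. If it is inactive, then $|f(y)|>h^s$. If it is active, then $|f(y)|\ge|g(y)|-C_1h^s>h^s$.

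**Sampling.** For a fixed set $E$,
$$\mathbb E\exp\big(\tfrac12NP(E)-NP_N(E)\big)\le\exp\big(NP(E)(e^{-1}-\tfrac12)\big)\le1.$$
Let $Z_j$ be the maximum of $N(P(E)-2P_N(E))_+$ over the sets of depth $j$. Then $\mathbb Ee^{Z_j/2}\le1+e^{CH_j}$, and Jensen's inequality gives $\mathbb EZ_j\le CH_j$.

**Summing the levels.** For $|t|\le1$ and any integer $j^*\ge0$,
$$t^2\le C4^{-j^*s}+C\sum_{j=0}^{j^*}4^{-js}\mathbf 1\{|t|>(C_1+1)2^{-js}\},\qquad\sum_{j\ge0}4^{-js}\mathbf 1\{|t|>2^{-js}\}\le Ct^2.$$
Apply the first inequality under $P$, then (13), and then the second inequality under $P_N$. This proves the proposition's inequality with
$$W=C4^{-j^*s}+\frac CN\sum_{j=0}^{j^*}4^{-js}Z_j.$$

Write $v=2^{-i}$, and choose $j^*=i+l^*$ with $l^*=\lceil\log_2N/\max\{2s,d-1\}\rceil$. Since $(v2^j)^{d-1}\le1$ for $j<i$,
$$\mathbb EW\le\frac CN+Cv^{2s}\Big(4^{-l^*s}+\frac1N\sum_{l=0}^{l^*}2^{l(d-1-2s)}\Big).$$
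The last sum is at most $CN^{1-b}$, $C\ln(2N)$ or $C$, according as $b<1$, $b=1$ or $b>1$. Also $4^{-l^*s}\le N^{-\min\{1,b\}}$. So the bracket is at most $C\psi(N)$. ∎

## Appendix F. Proof of Theorem 3.2

If $s>1$, let $v$ be the largest dyadic number with $v^{4s-2}\Lambda\le1$, and put $M=v^{1-s}$. Then $M^2\asymp\Lambda^{1/a}$ and $v^{2s}\Lambda\le M^2$. If $s\le1$, put $M=1$ and take any dyadic $v$ with $v^{2s}\Lambda\le1$. Since $n\le N$, in both cases the variable of Proposition 3.1 satisfies
$$n\,\mathbb EW\le CM^2.$$

By Propositions 2.4 and 2.5, it suffices to prove
$$\mathbb E\,\omega_{nP_N}(x)^2\le CM^2\,\omega_{nP}(x)^2\quad\text{for all }x.\tag{14}$$
After translating $P$, we may assume $x=0$.

We claim that every $f\in\mathcal F$ with $f(0)>0$ has a dyadic $r$ such that
$$(f,r)\text{ is }v\text{-thin},\qquad|J_0f|_r\le CM.\tag{15}$$

*Case 1: $s\le1$ or $f(0)\ge v$.* Let $r$ be the largest dyadic number with $4d\,r^{\min\{s,1\}}\le f(0)$. On $B_r$ we have $f\ge\frac34f(0)>r^s$, so all the counts $\mathcal N(f,r,h)$ vanish. If $s\le1$, then $|J_0f|_r=f(0)r^{-s}\le C$. If $s>1$, then $r\asymp f(0)\ge v$, and
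$$|J_0f|_r\le\max\{f(0)r^{-s},r^{1-s}\}\le Cv^{1-s}.$$

*Case 2: $s>1$ and $f(0)<v$.* Let $r$ be the largest dyadic number with $r\le v$ and $|J_0f|_{Lr}\ge1$. It exists because $f(0)>0$. Proposition 2.6 shows that $(f,r)$ is $v$-thin. If $r=v$, then $|J_0f|_r\le v^{1-s}$. Otherwise $|J_0f|_{2Lr}<1$, and (2) gives $|J_0f|_r\le(2L)^s$. This proves (15).

Now let $\|f\|_{nP_N}\le1$ and $f(0)>0$. Take $r$ from (15) and put $g=f\theta_{0,r}$. By (4) and Proposition 3.1,
$$\|g\|\le CM,\qquad n\int g^2\,dP\le n\int_{B_r}f^2\,dP\le C+nW.$$
Consequently
$$f(0)^2=g(0)^2\le\omega_{nP}(0)^2\,\|g\|_{nP}^2\le C(M^2+nW)\,\omega_{nP}(0)^2.$$
The variable $W$ does not depend on $f$. Taking the supremum over $f$ and then the expectation gives (14). ∎

## Appendix G. Proof of Theorem 3.3

We build two mixtures that agree on every cell containing a single observation. This device is used for functional estimation by Robins et al. (2009). Here it must also leave the problem easy for an oracle that knows the source.

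**Parameters.** For a small constant $c_4$, put $G=(c_4\Lambda')^{1/(a+b)}$. By hypothesis, $G\ge1$. For a large integer constant $q_0\ge17$, set
$$\varepsilon=\sqrt{G/n},\qquad v=G^{-1/(2s-2)},\qquad q=q_0\big\lceil(\ell NG/n)^{1/(d-1)}\big\rceil,\qquad K=q^{d-1},\qquad h=v/q.$$
Since $a=1+s/(s-1)$,
$$\varepsilon^2h^{-2s}\le(2q_0)^{2s}G^{a+b}/\Lambda'=(2q_0)^{2s}c_4.$$
Choosing $c_4=(2q_0)^{-2s}$, we have
$$\varepsilon\le h^s\le1,\qquad\ell N\varepsilon^2\le K,\qquad\varepsilon v^{s-1}=n^{-1/2}.\tag{16}$$

**Sources.** Write points as $(z,t)\in\mathbb R^{d-1}\times\mathbb R$. Let $z_0=0$, and let $z_1,\dots,z_K$ be the grid $h\{1,\dots,q\}^{d-1}$. The target point is $x=(0,\varepsilon)$.

For a vector of types $u\in\{-2,0,2\}^K$, the source $P_u$ puts mass $\frac12$ at $(0,-\varepsilon)$. It puts mass $1/(2K)$ above each node $z_j$, $j\ge1$, as follows:

- if $u_j=2$, all of it is at $(z_j,\varepsilon)$;
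- if $u_j=-2$, all of it is at $(z_j,-\varepsilon)$;
- if $u_j=0$, it is split equally between these two points.

Call $u$ *regular* if at least $K/4$ of its entries are $0$.

**The oracle.** Let $u$ be regular and $\|f\|_{nP_u}\le1$. Then $|f(0,-\varepsilon)|\le\sqrt{2/n}$. Define
$$g(z)=f(z,\varepsilon)-f(z,-\varepsilon)=\int_{-\varepsilon}^{\varepsilon}\partial_tf(z,t)\,dt.$$
Each point above a node of type $0$ has mass $1/(4K)$, so
$$\sum_{j:\,u_j=0}g(z_j)^2\le8K/n.$$
The derivatives of $g$ of order $m-1$ are $\alpha$-Hölder with constant $2\varepsilon$. Let $p$ be its Taylor polynomial of degree $m-1$ at $0$. By (16),
$$|g-p|\le C\varepsilon v^{s-1}=Cn^{-1/2}\quad\text{on }[0,v]^{d-1}.$$

Put $\tilde p(z)=p(vz)$, and suppose $p\neq0$. This polynomial is $C\|\tilde p\|_*$-Lipschitz on the unit cube. For large $q_0$, if $|p(z_j)|\le\frac\tau2\|\tilde p\|_*$, then $|\tilde p|\le\tau\|\tilde p\|_*$ on the grid cell of volume $1/K$ with upper corner $z_j/v$. By (5), this happens for at most $K/8$ nodes.

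Thus at least $K/8$ nodes of type $0$ satisfy $|p(z_j)|\ge\frac\tau2|p(0)|$, which is also true if $p=0$. One of them has $|g(z_j)|\le8n^{-1/2}$. It follows that $|g(0)|=|p(0)|\le Cn^{-1/2}$, and therefore $|f(x)|\le Cn^{-1/2}$. Proposition 2.4 gives
$$R_n(P_u,\delta_x)\le C/n\quad\text{for every regular }u.$$

**The learner.** Draw the $u_j$ independently, with probabilities $\frac14,\frac12,\frac14$ for $-2,0,2$, and put $u_0=-1$. Draw an independent uniform sign $\sigma$. Let $\chi$ be a fixed smooth, compactly supported function with $\chi(t)=t$ on $[-1,1]$. With cutoffs in $\mathbb R^{d-1}$, define
$$f_{\sigma,u}(z,t)=\sigma c_5\Big(\chi(t)-\varepsilon\sum_{j=0}^Ku_j\,\theta_{z_j,h/2}(z)\Big).$$
The bumps have disjoint supports and $\varepsilon\le h^s$. So $f_{\sigma,u}\in\mathcal F$ for a small constant $c_5\le1$. This function vanishes at $(0,-\varepsilon)$ and has absolute value $c_5\varepsilon$ at all other atoms of $P_u$. At the target,
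$$f_{\sigma,u}(x)=2\sigma c_5\varepsilon.$$

Generate the data from $P_u$ and $f_{\sigma,u}$. Reveal to the learner, in addition, the types of all nodes hit by at least two of the $N$ covariates. The covariates and the revealed types are jointly independent of $\sigma$. Given them, the remaining types are independent. Given also $\sigma$, the labels are therefore independent, and there are three cases.

- A label at $(0,-\varepsilon)$ is pure noise.
- Suppose a covariate $(z_j,\varepsilon)$ is alone at its node. Then $u_j$ is $0$ or $2$ with equal posterior probability. Its label is an equal mixture of Gaussians with means $\pm c_5\varepsilon$, whatever $\sigma$ is. The same holds for $(z_j,-\varepsilon)$.
- If a covariate shares its node $z_j$, $j\ge1$, its label contributes $2c_5^2\varepsilon^2$ to the Kullback–Leibler divergence between $\sigma=1$ and $\sigma=-1$.

The expected number of labels of the third kind is at most $\ell N/(4K)$. By (16), the total divergence is at most $\frac12$. By Pinsker's inequality, the total variation distance is at most $\frac12$, so every test for $\sigma$ errs with probability at least $\frac14$. Applying this to the sign of $\hat f(x)$ gives
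$$\Pr\big(|\hat f(x)-f_{\sigma,u}(x)|\ge2c_5\varepsilon\big)\ge\tfrac14.$$
By Hoeffding's inequality, $u$ fails to be regular with probability at most $e^{-K/8}\le\frac18$. Hence some regular $u$ satisfies
$$\mathcal E(\hat f;P_u,\delta_x)\ge\tfrac18(2c_5\varepsilon)^2=\frac{c_5^2\,G}{2n}.\qquad∎$$
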